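# Sharp bounds for density estimation with rough kernels under widely orthant dependence

Claude

*Autonomous unpublished manuscript*

## Graphical abstract

$$\text{worst-case }(1-p)\text{-quantile of }|\hat f_n(x)-E\hat f_n(x)|\ \asymp\ \tau_p(k,\delta),\qquad \delta=\sqrt{\frac{\log (g(n)/p)}{nh_n^2}}$$

Here $\tau_p$ measures the local oscillation of a bounded kernel $k$ supported in $[-1,1]$, and $g(n)$ is the dominating coefficient. The formula holds for bounded continuous $f$ with $f(x)>0$, small $h_n$, $p\le 1/8$ and $\delta\le1$.

## Public summary

■ For each bounded, compactly supported kernel, we find the order of the worst-case stochastic error under widely orthant dependence.

■ Among these kernels, and for polynomially small bandwidths with $nh_n^2/\log n\to\infty$, the known uniform rate requires bounded variation, and uniform strong consistency requires Riemann integrability.

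■ The lower bounds use strictly stationary sequences with a prescribed bounded continuous marginal density.

**Abstract:** We determine how far the bounded variation assumption on the kernel can be relaxed for widely orthant dependent samples. The marginal density is bounded and continuous, and the kernel is any bounded, compactly supported Borel density. For small bandwidths, we obtain matching upper and lower deviation bounds in terms of a local oscillation modulus of the kernel. Suppose further that the dominating coefficients grow at most polynomially, the bandwidth is polynomially small, and $\varepsilon_n=\sqrt{\log n/(nh_n^2)}\to0$. Then the exact worst-case almost sure uniform rate of the centered estimator is the averaged modulus of continuity of the kernel at $\varepsilon_n$. Hence the rate $\varepsilon_n$ holds for all such samples if and only if the kernel has bounded variation, and uniform strong consistency on compact sets holds for all of them if and only if it is Riemann integrable. For $h_n=n^{-a}$, $0<a<1/2$, and kernels with $L^1$ modulus $O(t^\alpha)$, pointwise strong consistency holds if $\alpha>2/(3-2a)$ and can fail if $\alpha<2/(3-2a)$.

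**Keywords:** kernel estimation; widely orthant dependent; lower bound; bounded variation; averaged modulus of continuity

**2020 Mathematics Subject Classification:** 62G07; 60E15; 60F15

## 1 Introduction

For independent observations, the behavior of the kernel density estimator at a point depends very little on the regularity of the kernel. Hoeffding's and Bernstein's inequalities apply to every bounded kernel. Regularity enters in uniform results: Nadaraya [1] used bounded variation and integration by parts, and Bertrand-Retali [2] treated Riemann integrable kernels.

Under association or orthant dependence, bounded variation is used even at a single point, because these dependence structures need not survive non-monotone transformations. Henriques and Oliveira [3] obtained exponential rates for associated samples. Kheyri et al. [4] treated negatively superadditive dependent samples. Li et al. [5] gave strong rates for widely orthant dependent (WOD) samples. Ba et al. [6] recently proved the uniform rate $\sqrt{\log n/(nh_n^2)}+h_n^2$ under $m$-linearly extended negative quadrant dependence, for kernels with an integrable derivative.

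Our starting point is the work of Wang, Wu and Tang [7]. For stationary WOD samples with dominating coefficients $g(n)$ and a class of kernels of bounded variation, they proved

$$P(|\hat f_n(x)-E\hat f_n(x)|>\varepsilon)\le Cg(n)\exp(-cnh_n^2\varepsilon^2).\tag{1}$$

They deduced the rate $\sqrt{\log(ng(n))/(nh_n^2)}$, uniformly on compact sets when the kernel is also Lipschitz. Their Remark 2.1 singles out the bounded variation condition as their one non-standard assumption. The bounds in [3–7] do not show whether it is needed, or what happens without it.

We answer both questions for bounded, compactly supported kernels. Theorem 3.1 gives the order of the worst-case deviation for each individual kernel. It implies that (1) holds for all WOD samples exactly when the kernel agrees almost everywhere with a function of bounded variation. For polynomial $g(n)$ and the bandwidths in A3 below, Theorem 3.2 gives the exact uniform rate for each kernel, and Theorem 4.1 characterizes uniform strong consistency. Theorem 4.2 finds the critical $L^1$ smoothness for pointwise strong consistency. For the bandwidth $n^{-1/5}$ used in the simulations of [7], it is $10/13$.

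Several ideas come from other areas. The modulus $\tau_0$ below is the averaged modulus of Sendov and Popov [8], and the deterministic bound (8) is an inequality of Koksma type; see [9]. The necessity of Riemann integrability parallels the theorem of de Bruijn and Post [10] on uniformly distributed sequences. Theorem 4.2(ii) is in the spirit of Rudin's divergent Riemann sums [11]. Tail averages govern the deviations of sums under arbitrary dependence (see Louart and Tan [12]), and $\tau_p$ is a localized tail average. The main step in our lower bounds is to realize unfavorable point configurations within stationary negatively orthant dependent sequences.

Below, $c$ and $C$ are positive constants that may change between occurrences, $V(\cdot)$ is pointwise total variation, $|A|$ is Lebesgue measure, and $\langle u\rangle$ is the unit mass at $u$. Probability spaces are complete, so suprema over $x$ are measurable. Section 2 contains the definitions and the construction. Section 3 treats deviation inequalities and the uniform rate, and Section 4 treats consistency.

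## 2 Preliminaries

Let $X_1,X_2,\dots$ have a common density $f$ and distribution function $F$, and let $F_n$ be the empirical distribution function.

**Definition 2.1.** For a kernel $k$ and bandwidths $h_n>0$, put

$$k_{n,x}(y)=\frac1{h_n}k\Big(\frac{x-y}{h_n}\Big),\qquad \hat f_n(x)=\frac1n\sum_{i=1}^nk_{n,x}(X_i),\qquad \xi_n(x)=\hat f_n(x)-\int k_{n,x}f .$$

Thus $\xi_n=\hat f_n-E\hat f_n$.

**Definition 2.2** [13]. The sequence is WOD with dominating coefficients $g(n)\in[1,\infty)$ if, for all $n$ and $t_1,\dots,t_n$,

$$P\Big(\bigcap_{i\le n}\{X_i\le t_i\}\Big)\le g(n)\prod_{i\le n}P(X_i\le t_i),\qquad P\Big(\bigcap_{i\le n}\{X_i>t_i\}\Big)\le g(n)\prod_{i\le n}P(X_i>t_i).$$

It is negatively orthant dependent (NOD) if one can take $g\equiv1$.

We use the following assumptions. The conditions on $f$ in A1(i) and on $k$ in A2 are in force throughout.

**A1** (i) The sequence is WOD, and $f$ is bounded and continuous. We write $M=\|f\|_\infty$. (ii) $g(n)=O(n^\kappa)$ for some $\kappa\ge0$.

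**A2** The kernel $k$ is a bounded Borel probability density that vanishes outside $[-1,1]$.

**A3** $h_n=O(n^{-a})$ for some $a>0$, and $\varepsilon_n:=\sqrt{\log n/(nh_n^2)}\to0$.

**Definition 2.3.** Let $I$ be a closed interval. For $0<p\le1/2$, let $\Xi_p(I)$ be the closed interval between the smallest and the largest mean of $k$ over subsets of $I$ of measure $p|I|$. Let $\Xi_0(I)=[\inf_Ik,\sup_Ik]$. Write $o_p(I)$ for the length of $\Xi_p(I)$, and set

$$\tau_p(k,\delta)=\int_{\mathbb R}o_p([u,u+\delta])\,du,\qquad \omega(k,t)=\sup_{0\le s\le t}\|k(\cdot+s)-k\|_1 .$$

The same definitions apply to any bounded Borel function with compact support.

Since $p\le 1/2$, the interval $\Xi_p(I)$ contains the means of $k$ over both halves of $I$. Also,

$$\tau_p(k,\delta)=\int_0^\delta\sum_{j\in\mathbb Z}o_p([s+j\delta,s+(j+1)\delta])\,ds.\tag{2}$$

Hence, for $\delta\le1$, there are consecutive closed intervals $I_j\subset[-2,2]$ of length $\delta$ such that

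$$\delta\sum_jo_p(I_j)\ge\tau_p(k,\delta).\tag{3}$$

The first lemma combines the exponential moment inequality for WOD variables [14] (see also [7, Lemma 2.1]) with Hoeffding's lemma [15].

**Lemma 2.1.** Under A1(i), $E\exp\{\lambda(F_n(t)-F(t))\}\le g(n)e^{\lambda^2/(8n)}$ for all real $\lambda$ and $t$.

The statements about $\tau_0$ in the next lemma are classical [8].

**Lemma 2.2.** Let $0\le p\le1/2$.

(i) $\tau_p(k,\delta)\le\tau_0(k,\delta)\le\delta V(k)$, and $\tau_p(k,\delta)\ge\delta/3$ for $\delta\le1$.

(ii) $\tau_0(k,\cdot)$ is nondecreasing, and $\tau_0(k,\gamma\delta)\ge\gamma\tau_0(k,\delta)/2$ for $0<\gamma\le1$.

(iii) $\liminf_{\delta\to0}\tau_0(k,\delta)/\delta\ge V(k)/2$. Moreover, $\tau_0(k,\delta)\to0$ as $\delta\to0$ if and only if $k$ is Riemann integrable.

(iv) If $p>0$, then $\tau_p(k,\delta)\le2\omega(k,p\delta)/p$.

**Proof.** Write $k_t=t^{-1}\int_0^tk(\cdot+s)\,ds$.

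(i) The upper bounds follow from (2). Comparing the two halves of $[u,u+\delta]$ gives $\|k_{\delta/2}(\cdot+\delta/2)-k_{\delta/2}\|_1\le\tau_p(k,\delta)$. The density $k_{\delta/2}$ is supported in an interval of length at most $5/2$. Shifting it $\lceil5/\delta\rceil$ times therefore gives $2\le(6/\delta)\tau_p(k,\delta)$.

(ii) Monotonicity is clear. For the inequality, cover $[u,u+\delta]$ by $\lceil1/\gamma\rceil\le 2/\gamma$ consecutive closed intervals of length $\gamma\delta$.

(iii) Take $t_0<\dots<t_r$ and $\delta$ smaller than every gap. Each cell in (2) meets at most two of the intervals $[t_i,t_{i+1}]$. The sum in (2) is thus at least $\frac12\sum_i|k(t_{i+1})-k(t_i)|$, which proves the first claim. The second is Darboux's criterion, since $\delta$ times that sum is the difference between an upper and a lower Darboux sum.

(iv) The modulus $\tau_p$ is subadditive in the function, and $\tau_p(\phi,\delta)\le\|\phi\|_1/p$. Use $\|k-k_t\|_1\le\omega(k,t)$ and $V(k_t)\le\omega(k,t)/t$ with $t=p\delta$. ∎

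We next construct the dependent samples. Randomly matched antithetic pairs [16] satisfy the orthant inequalities with some slack. This slack allows all the variables to share one random change of distribution.

**Lemma 2.3.** Let $H$ be a continuous distribution function with $1/4\le H\le3/4$ on a closed interval $W$. Let $H+\Delta$ be a random distribution function with $\Delta=0$ outside $W$. Suppose that, for some $\eta>0$, some $0<q\le1$ and all $t$,

$$E\Delta(t)=0,\qquad|\Delta(t)|\le\eta,\qquad E|\Delta(t)|\le q\eta .$$

Let $m$ be even. Independently of $\Delta$, choose a uniform perfect matching of $\{1,\dots,m\}$. Give each pair the values $(U_i,U_j)=(U,1-U)$, with independent uniform variables $U$ on $(0,1)$ for different pairs. Put $Y_i=(H+\Delta)^{-1}(U_i)$.

Then each $Y_i$ has distribution function $H$, and $(Y_1,\dots,Y_m)$ is WOD with coefficient $\exp(162m\eta^2)$. It is NOD if $1296\,m\eta^2\le\log(e/q)$.

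**Proof.** The marginal law follows from $E\Delta=0$. Put $L=\log(e/q)$. We first prove a bound of Kearns–Saul type [17]:

$$Ee^{\lambda\Delta(t)}\le\exp(2\lambda^2\eta^2/L),\qquad\lambda\in\mathbb R.\tag{4}$$

Let $z=|\lambda|\eta$. If $z\ge L/2$, the left side is at most $e^z\le e^{2z^2/L}$. Otherwise, Taylor's formula bounds it by
$$1+\tfrac12qz^2e^{L/2}=1+\tfrac12z^2e^{1-L/2}\le1+z^2/L .$$

Fix $t_1,\dots,t_m$, and put $v_i=(H+\Delta)(t_i)$, $S=\{i:t_i\in W\}$ and $s=|S|$. By monotonicity, $v_i\in[1/4,3/4]$ for $i\in S$. Given $\Delta$ and the matching, a pair $\{i,j\}$ satisfies both $Y_i\le t_i$ and $Y_j\le t_j$ with probability

$$(v_i+v_j-1)^+=\big(v_iv_j-(1-v_i)(1-v_j)\big)^+ .$$

This is at most $v_iv_j$, and at most $\frac89v_iv_j$ if $i,j\in S$. Let $Z$ count the pairs inside $S$, and put $\Phi(m,s)=E(8/9)^Z$. Then

$$P(Y_i\le t_i\text{ for all }i)\le\Phi(m,s)\;E\prod_{i\in S}\Big(1+\frac{\Delta(t_i)}{H(t_i)}\Big)\;\prod_{i\le m}H(t_i).\tag{5}$$

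If $s\le1$, the first two factors equal $1$. Let $s\ge2$. Reveal the partner of one element of $S$. Since $\Phi$ is nonincreasing in $s$,

$$\Phi(m,s)\le\Big(1-\frac{s-1}{9(m-1)}\Big)\Phi(m-2,s-2).$$

The positive terms of $s-1,s-3,\dots$ sum to $\lfloor s^2/4\rfloor\ge2s^2/9$. Iteration therefore gives $\Phi(m,s)\le\exp\{-2s^2/(81m)\}$.

The expectation in (5) is at most $e^{4s\eta}$, and $4s\eta-2s^2/(81m)\le162m\eta^2$. This gives the WOD bound. By Hölder's inequality and (4), the same expectation is also at most

$$\prod_{i\in S}\big(Ee^{s\Delta(t_i)/H(t_i)}\big)^{1/s}\le\exp(32s^2\eta^2/L).$$

This is at most $\exp\{2s^2/(81m)\}$ when $1296m\eta^2\le L$, which gives the NOD bound. For upper orthants, replace $H,\Delta,v_i$ by $1-H,-\Delta,1-v_i$. ∎

Now fix $x_0$ with $f(x_0)>0$. Choose $c_0>0$ and $0<d\le1$ such that $f\ge c_0$ on $[x_0-2d,x_0+2d]$, and put

$$J=[x_0-d,x_0+d],\qquad B=[x_0-2d,x_0+2d]\setminus J .$$

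**Definition 2.4.** Let $\eta>0$ and $0<q\le 1$. An $(\eta,q)$-*perturbation* on a closed interval $W$ is a signed measure $\sigma$ on $W$, depending measurably on a random parameter $\Theta$, such that:

- $\sigma(W)=0$ and $\mathrm{Leb}|_W+\sigma\ge0$;
- for each $t$, the variable $\sigma((-\infty,t])$ has mean zero, absolute value at most $\eta$, and mean absolute value at most $q\eta$.

**Lemma 2.4.** Let $\ell$ range over $\{1\}$ or over $\{1,2,\dots\}$. Let $W_\ell\subset J$ be disjoint closed intervals with $|W_\ell|\le2^{-\ell}d$. Let $\sigma_\ell$ be $(\eta_\ell,q_\ell)$-perturbations on $W_\ell$ with independent parameters $\Theta_\ell$, and let $m_\ell$ be even. On an extension of the probability space there is a strictly stationary sequence with marginal density $f$ and the following properties.

(i) It is NOD if $324\cdot4^\ell m_\ell\eta_\ell^2\le d^2\log(e/q_\ell)$ for all $\ell$.

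(ii) If $\ell=1$ is the only index, it is WOD, with $g(n)\le\exp(324m_1\eta_1^2/d^2)$ for $n\le m_1$.

(iii) Let $n$ and $x$ be measurable functions of $\Theta_\ell$, and put $\beta=c_0\int k_{n,x}\,d\sigma_\ell$. On the event that $\beta\neq0$ and $k_{n,x}$ vanishes on $B\cup\bigcup_{i\ne\ell}W_i$,

$$P\big(|\xi_n(x)|\le|\beta|/2\ \big|\ \Theta_\ell\big)\le\frac n{m_\ell}+\frac{8(M+1)\|k\|_\infty}{nh_n\min(1,\beta^2)}.\tag{6}$$

**Proof.** Let $\mu_\ell$ have density $c_0(1_{W_\ell}+2^{-\ell}1_B)$, and let $\mu_0=f\,dy-\sum_{\ell\ge1}\mu_\ell\ge0$. Denote the total masses by $w_\ell$, $\ell\ge0$.

For $\ell\ge1$, the probability measure $\mu_\ell/w_\ell$ has mass at least $1/3$ on each side of $W_\ell$. Apply Lemma 2.3 to this measure and the random law $(\mu_\ell+c_0\sigma_\ell)/w_\ell$, with $m=m_\ell$, $q=q_\ell$ and $\eta=2^{\ell-1}\eta_\ell/d$. Concatenate independent copies of the resulting block, using $\Theta_\ell$ in the first copy. Delete the first $R_\ell$ entries, where $R_\ell$ is uniform on $\{0,\dots,m_\ell-1\}$. This gives a strictly stationary sequence $Y^{(\ell)}$.

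Let $Y^{(0)}$ be i.i.d. with law $\mu_0/w_0$, and let $\Lambda_i$ be i.i.d. labels with $P(\Lambda_i=\ell)=w_\ell$. Take all these ingredients independent. Then $X_i=Y_i^{(\Lambda_i)}$ is strictly stationary with density $f$.

Given the labels and the shifts, an orthant probability factorizes over blocks. Subvectors of a block inherit its orthant bounds. Applying Lemma 2.3 and averaging over the independent labels proves (i). It also proves (ii), since $n\le m_1$ consecutive indices meet at most two blocks.

For (iii), note that $R_\ell+n>m_\ell$ has conditional probability at most $n/m_\ell$. Outside this event, condition also on $R_\ell$ and on the matching in the first block of level $\ell$. Each $X_i$, $i\le n$, then has law $f\,dy+c_0\sigma_\ell$, so $\xi_n(x)$ has mean $\beta$. Only the labels $0$ and $\ell$ contribute to $\hat f_n(x)$. Its summands therefore split into independent groups of size at most two, and its variance is at most

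$$\frac2n\int k_{n,x}^2\,(f\,dy+c_0\,d\sigma_\ell)\le\frac{2\|k\|_\infty(M+|\beta|)}{nh_n}.$$

Chebyshev's inequality gives (6). ∎

## 3 Deviation inequalities and convergence rate

The following lemma takes the place of the decomposition of $k$ into monotone parts.

**Lemma 3.1.** Let $0\le p\le1/2$, $\delta>0$ and $\tau=\tau_p(k,\delta)$. There are compactly supported Lipschitz functions $k_-\le k_+$ and a Borel function $\zeta\ge0$ such that $k_--\zeta\le k\le k_++\zeta$ everywhere, and

$$V(k_\pm)\le4\tau/\delta,\qquad\int\zeta\le p\tau,\qquad\int(k_+-k_-+\zeta)\le\tau .$$

If $p=0$, then $\zeta\equiv0$.

**Proof.** Put $I_u=[u,u+\delta]$. Let $v_-(u)\le v_+(u)$ be the lower $p$- and $(1-p)$-quantiles of $k$ under the uniform law on $I_u$. For $p=0$, take the infimum and supremum instead. Let $D(u,y)$ be the distance from $k(y)$ to $[v_-(u),v_+(u)]$, and define

$$k_\pm(y)=\frac1\delta\int_{y-\delta}^yv_\pm(u)\,du,\qquad\zeta(y)=\frac1\delta\int_{y-\delta}^yD(u,y)\,du .$$

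The pointwise inequalities follow by averaging over $u$. If $p=0$, then $\zeta\equiv0$ and $\int(k_+-k_-)=\tau$. If $p>0$, the right endpoint of $\Xi_p(I_u)$ is $v_+(u)+(p\delta)^{-1}\int_{I_u}(k-v_+(u))^+$, and the left endpoint has the analogous form. Hence

$$o_p(I_u)=v_+(u)-v_-(u)+\frac1{p\delta}\int_{I_u}D(u,y)\,dy .$$

Integration gives $\tau=\int(k_+-k_-)+p^{-1}\int\zeta$, which proves both integral bounds.

The intervals $\Xi_p(I_u)$ and $\Xi_p(I_{u+\delta/2})$ intersect, since both contain the mean of $k$ on $[u+\delta/2,u+\delta]$. Therefore

$$|v_\pm(u+\delta/2)-v_\pm(u)|\le o_p(I_u)+o_p(I_{u+\delta/2}).$$

Using this twice gives $V(k_\pm)=\delta^{-1}\int|v_\pm(y)-v_\pm(y-\delta)|\,dy\le4\tau/\delta$. ∎

**Proposition 3.1.** Assume A1(i) and A2. For $0\le p\le1/2$, $\delta>0$ and every $x$,

$$P\big(|\xi_n(x)|>(3M+4)\tau_p(k,\delta)\big)\le\frac p2+2g(n)e^{-2nh_n^2\delta^2}.\tag{7}$$

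Moreover,

$$\sup_{x\in\mathbb R}|\xi_n(x)|\le\Big(M+\frac{4\|F_n-F\|_\infty}{h_n\delta}\Big)\tau_0(k,\delta).\tag{8}$$

**Proof.** Write $h=h_n$, $\tau=\tau_p(k,\delta)$ and $\hat\phi=(nh)^{-1}\sum_i\phi((x-X_i)/h)$. Since $E\hat\phi\le M\int\phi$ for $\phi\ge0$, Lemma 3.1 gives

$$|\xi_n(x)|\le\max\{\hat k_+-E\hat k_+,\ E\hat k_--\hat k_-\}+\hat\zeta+M\tau.\tag{9}$$

For $\phi=k_\pm$,

$$\hat\phi-E\hat\phi=\frac1h\int\phi'(u)\,(F_n-F)(x-hu)\,du .$$

With $p=0$, this proves (8).

Jensen's inequality for the probability measure $|\phi'|\,du/V(\phi)$ and Lemma 2.1 give

$$Ee^{\lambda(\hat\phi-E\hat\phi)}\le g(n)\exp\{\lambda^2V(\phi)^2/(8nh^2)\}.$$

By Chernoff's bound, each term in the maximum in (9) exceeds $4\tau$ with probability at most $g(n)e^{-2nh^2\delta^2}$. Markov's inequality gives $P(\hat\zeta>2M\tau)\le p/2$, and (7) follows. ∎

Our first main result shows that (7) has the right order for every kernel.

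**Theorem 3.1.** Assume A2, and let $f$ be a bounded continuous density with $f(x_0)>0$. Let $0<p\le1/8$, $G\ge1$ and $\delta=\sqrt{\log(G/p)/(nh_n^2)}$.

(i) Every WOD sequence with density $f$ and $g(n)\le G$ satisfies
$$P\big(|\xi_n(x_0)|>(3M+4)\tau_p(k,\delta)\big)\le p .$$

(ii) There are constants $c=c(f,x_0)>0$ and $h_0=h_0(f,x_0,\|k\|_\infty)>0$ with the following property. If $h_n\le h_0$ and $\delta\le1$, then some strictly stationary WOD sequence with density $f$ and $g(n)\le G$ satisfies
$$P\big(|\xi_n(x_0)|>c\,\tau_p(k,\delta)\big)\ge2p .$$
The sequence may depend on $k,n,h_n,p$ and $G$. It can be taken NOD if $G\le1/p$.

**Proof.** Part (i) follows from (7), because $p/2+2p^2/G\le p$.

For (ii), write $h=h_n$ and $\tau=\tau_p(k,\delta)$, and take the intervals $I_j$ in (3). Let $A_j^+,A_j^-\subset I_j$ be sets of measure $p\delta$ on which $k$ has the largest and the smallest mean. Put

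$$\rho^\pm=\sum_j\big(p^{-1}1_{A_j^\pm}-1_{I_j}\big).$$

Then $\int k(\rho^+-\rho^-)\ge\tau$, so one of these two functions, say $\rho$, satisfies $|\int k\rho|\ge\tau/2$. We have $-1\le\rho\le1/p$ almost everywhere. Also $\int\rho=0$, and the integral of $\rho$ over any half-line is at most $\delta$ in absolute value.

Let $\Theta=1$ with probability $4p$, and $\Theta=-4p/(1-4p)\ge-8p$ otherwise. Then $E\Theta=0$ and $E|\Theta|=8p$. With $\theta=d/200$, the measure

$$\sigma(dy)=\theta\,\Theta\,\rho\big((x_0-y)/h\big)\,dy$$

is a $(\theta h\delta,8p)$-perturbation on $[x_0-2h,x_0+2h]$. For $h\le d/8$, apply Lemma 2.4 with this single perturbation and $m_1=4n$. Here $m_1\eta_1^2=4\theta^2\log(G/p)$.

If $G\le1/p$, then $\log(G/p)\le6\log(e/(8p))$. Since $1296\cdot24\,\theta^2\le d^2$, Lemma 2.4(i) shows that the sequence is NOD. If $G>1/p$, Lemma 2.4(ii) gives $g(n)\le\exp(2592\,\theta^2d^{-2}\log G)\le G$.

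On $\{\Theta=1\}$ we have $|\beta|\ge c_0\theta\tau/2\ge c_0\theta\delta/6$, by Lemma 2.2(i). Since $nh\delta^2\ge1/h$, the right side of (6) is at most $1/4+C\|k\|_\infty h$, with $C=C(f,x_0)$. This is at most $1/2$ for $h\le h_0$. Hence $P(|\xi_n(x_0)|>c_0\theta\tau/4)\ge2p$. ∎

**Corollary 3.1.** Let $k,f,x_0$ be as in Theorem 3.1, and suppose that $h_n\to0$ and $nh_n^2\to\infty$. The following are equivalent.

(a) There are $c,C>0$ such that (1) holds at $x_0$ for all $n$, all $\varepsilon>0$ and all strictly stationary WOD sequences with density $f$.

(b) The kernel agrees almost everywhere with a function of bounded variation.

**Proof.** Changing $k$ on a null set leaves $\xi_n(x_0)$ unchanged almost surely. Thus (b) implies (a), by (7) with $p=0$ and Lemma 2.2(i).

Assume (a). Theorem 3.1(ii) with $p=1/8$ and $G=1$ gives $\tau_{1/8}(k,\delta_n)\le C\delta_n$ along a sequence $\delta_n\to0$. The corresponding functions $k_+$ in Lemma 3.1 satisfy $V(k_+)\le4C$ and $\|k-k_+\|_1\le C\delta_n$. Helly's selection theorem gives (b). ∎

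An almost sure lower bound needs one sequence that works for infinitely many sample sizes. From now on, $K$ is a nondegenerate compact interval on which $f$ is not identically zero.

**Proposition 3.2.** Assume A2 and A3. Let $\mathcal N\subset\mathbb N$ be infinite, and let $0<\gamma_n\to0$ along $\mathcal N$. There is a strictly stationary NOD sequence with density $f$ such that, almost surely,

$$\sup_{x\in K}|\xi_n(x)|\ge c\,\tau_0(k,\gamma_n\varepsilon_n)\quad\text{for infinitely many }n\in\mathcal N,$$

where $c=c(f,K)>0$.

**Proof.** By monotonicity of $\tau_0$, we may assume $\gamma_n\ge(\log n)^{-1/2}$. Choose $x_0$ and $d$ with $J\subset K$, and fix disjoint closed intervals $W_\ell\subset J$ with $|W_\ell|=2^{-\ell}d$. For each $\ell$ we choose a large $n=N_\ell\in\mathcal N$, increasing with $\ell$. Write $h=h_n$, $\delta=\gamma_n\varepsilon_n\le1$ and $\tau=\tau_0(k,\delta)$. We require $8h\le|W_\ell|$.

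Take the intervals in (3) with $p=0$. Split each oscillation into the supremum minus the mean and the mean minus the infimum. One of the two resulting sums is at least half the total. Hence there are points $u_j\in I_j$ such that

$$\rho=\sum_j\big(\delta\langle u_j\rangle-\mathrm{Leb}|_{I_j}\big)\quad\text{satisfies}\quad\Big|\int k\,d\rho\Big|\ge\tau/4 .$$

The measure $\rho$ has total mass zero, and $|\rho(I)|\le2\delta$ for every interval $I$.

Regard $W_\ell$ without its right endpoint as a circle, and let $\Theta_\ell$ be independent and uniform on these circles. Let $\sigma_\ell$ be $h$ times the image of $\rho$ under $u\mapsto\Theta_\ell-hu$, taken modulo $|W_\ell|$. Then $\mathrm{Leb}|_{W_\ell}+\sigma_\ell\ge0$. The mean of $\sigma_\ell$ is rotation invariant with total mass zero, so it vanishes.

Any arc, or its complement, meets $[\Theta_\ell-2h,\Theta_\ell+2h]$ in an interval. Its $\sigma_\ell$-measure is therefore at most $2h\delta$ in absolute value. It is zero unless an endpoint of the arc lies within $2h$ of $\Theta_\ell$. Thus $\sigma_\ell$ is a $(2h\delta,\,8h/|W_\ell|)$-perturbation.

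Take $m_\ell=2^\ell n$. The condition in Lemma 2.4(i) becomes

$$1296\cdot8^\ell\gamma_n^2\log n\le d^2\log\big(e|W_\ell|/(8h)\big).$$

It holds for large $n\in\mathcal N$, by A3.

Apply (6) with $x=\Theta_\ell$. With probability $1-4h/|W_\ell|$, this point is more than $2h$ from both ends of $W_\ell$. In that case $k_{n,x}$ vanishes outside $W_\ell$, and $|\beta|\ge c_0\tau/4\ge c_0\delta/12$. Since $nh\delta^2\ge1/h$,

$$P\big(|\xi_n(\Theta_\ell)|\le c_0\tau/8\big)\le\frac{4h}{|W_\ell|}+2^{-\ell}+Ch\le2^{1-\ell}$$

when $N_\ell$ is large. The Borel–Cantelli lemma finishes the proof. ∎

**Theorem 3.2.** Assume A2 and A3, and let $f$ and $K$ be as above. For a positive sequence $r_n$, the following are equivalent.

(a) $\tau_0(k,\varepsilon_n)=O(r_n)$.

(b) $\sup_{x\in\mathbb R}|\xi_n(x)|=O(r_n)$ a.s. for every sequence with density $f$ satisfying A1.

(c) $\sup_{x\in K}|\xi_n(x)|=O(r_n)$ a.s. for every strictly stationary NOD sequence with density $f$.

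In particular, these statements hold with $r_n=\varepsilon_n$ if and only if $V(k)<\infty$.

**Proof.** Under A1, apply Lemma 2.1 at points where $F=i/n$, $0<i<n$. This gives

$$P(\|F_n-F\|_\infty>t+1/n)\le2ng(n)e^{-2nt^2}.$$

Hence $\|F_n-F\|_\infty=O(\sqrt{\log n/n})=O(h_n\varepsilon_n)$ a.s. By (8) with $\delta=\varepsilon_n$, (a) implies (b). Clearly (b) implies (c).

If (a) fails, then $\gamma_n=\sqrt{r_n/\tau_0(k,\varepsilon_n)}$ tends to zero along an infinite set $\mathcal N$. Lemma 2.2(ii) gives $\tau_0(k,\gamma_n\varepsilon_n)\ge r_n/(2\gamma_n)$ for large $n\in\mathcal N$. The sequence in Proposition 3.2 then has $\limsup_n r_n^{-1}\sup_K|\xi_n|=\infty$ a.s., so (c) fails.

The last assertion follows from Lemma 2.2(i) and (iii). ∎

**Remark 3.1.** Under A1–A3, the Lipschitz condition in the uniform result of [7] can thus be dropped, but bounded variation cannot. By Lemma 2.2(i), no kernel satisfying A2 has a worst-case uniform rate faster than $\varepsilon_n$. A Weierstrass-type kernel with $\tau_0(k,\delta)\asymp\delta^\alpha$ has exact rate $\varepsilon_n^\alpha$.

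## 4 Consistency

Under A2 and A3, $E\hat f_n\to f$ uniformly on compact sets, so consistency depends only on $\xi_n$. Under A1–A3, pointwise weak consistency needs no further condition on $k$. Indeed, fix $p>0$ in (7), take $\delta=\sqrt{\varepsilon_n}$, and use Lemma 2.2(iv) and the continuity of translation in $L^1$. Strong consistency does need further conditions.

**Theorem 4.1.** (Uniform strong consistency) Assume A2 and A3, and let $f$ and $K$ be as in Theorem 3.2.

(i) If $k$ is Riemann integrable, then $\sup_K|\hat f_n-f|\to0$ a.s. for every sequence with density $f$ satisfying A1.

(ii) If $k$ is not Riemann integrable, then some strictly stationary NOD sequence with density $f$ has $\limsup_n\sup_K|\hat f_n-f|>0$ a.s.

**Proof.** In case (i), $\tau_0(k,\varepsilon_n)\to0$ by Lemma 2.2(iii), and Theorem 3.2 applies. In case (ii), $\inf_{\delta>0}\tau_0(k,\delta)>0$ by Lemma 2.2(ii) and (iii), and Proposition 3.2 applies. ∎

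Proposition 3.2 finds a large error by varying $x$. At a fixed point, the variation of $h_n$ with $n$ can serve the same purpose.

**Theorem 4.2.** (Pointwise strong consistency) Let $f$ be a bounded continuous density with $f(x_0)>0$. Let $h_n=n^{-a}$ with $0<a<1/2$, let $0<\alpha<1$, and put $\nu=\alpha(3/2-a)-1$.

(i) If A1 and A2 hold and $\omega(k,t)=O(t^\alpha)$, then $\xi_n(x_0)=O(n^{-\nu}\log^2n)$ a.s.

(ii) There are an even kernel satisfying A2 and $\omega(k,t)=O(t^\alpha)$, and a strictly stationary NOD sequence with density $f$, such that

$$\limsup_{n\to\infty}\frac{|\xi_n(x_0)|}{b_n}>0\ \text{ a.s.},\qquad b_n=\min\{1,\ n^{-\nu}(\log n)^{-2}\}.$$

Thus strong consistency at $x_0$ holds throughout this class if $\alpha>2/(3-2a)$, and can fail if $\alpha<2/(3-2a)$.

**Proof.** (i) Apply (7) with $p=1/(n\log^2n)$ and $\delta=A\varepsilon_n$. For a large constant $A$, the right side is summable. By Lemma 2.2(iv),
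$$\tau_p(k,\delta)\le Cp^{\alpha-1}\varepsilon_n^\alpha\le Cn^{-\nu}\log^2n .$$
The Borel–Cantelli lemma gives the claim.

(ii) Write $\|s\|$ for the distance from $s$ to the nearest integer.

*Step 1: a choice of frequency.* Let $N>4$ be even, put $T^0=N^{1/2-a}\log N$, and suppose that $aT^0>2$. For $N/2<n\le N$, put $z_n=\log(h_n/h_N)\in[0,1/2]$. Let $\Theta$ be uniform on $[0,1)$. We claim that some $T\in[T^0,2T^0]$ satisfies

$$P\big(\|\Theta+Tz_n\|\le1/N\text{ for some }n\in(N/2,N]\big)\ge1/20.\tag{10}$$

Let $Z$ count the indices $n$ in this event. Then $EZ=1$ and

$$EZ^2\le\frac2N\,\#\{(n,n'):\|T(z_n-z_{n'})\|\le2/N\}.$$

Choose $T$ uniformly from $[T^0,2T^0]$. For $n\ne n'$, the variable $T|z_n-z_{n'}|$ is uniform on $[y,2y]$ for some $y\ge aT^0/N>2/N$. If $y<1/4$, it is never within $2/N$ of an integer. If $y\ge1/4$, this happens with probability at most $4(y+2)/(Ny)\le36/N$. The expected number of pairs is thus at most $N/2+9N$. So $EZ^2\le20$ for some $T$, and the Cauchy–Schwarz inequality gives (10).

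*Step 2: the kernel.* We choose even integers $N_1<N_2<\cdots$ inductively, with corresponding $T_\ell^0$ and $T_\ell$ from Step 1. Put

$$E_\ell=\{s\in[0,2]:\|T_\ell s\|\le1/N_\ell\},\qquad\psi_\ell=\max_{i<\ell}b_{N_i}1_{E_i},\qquad\psi=\sup_ib_{N_i}1_{E_i},$$

with $\psi_1=0$. The set $E_\ell$ consists of at most $3T_\ell$ intervals and has measure at most $6/N_\ell$.

Take $N_1$ so large that $b_n$ is nonincreasing for $n\ge N_1$. Require $N=N_\ell$ to satisfy

$$aT^0_\ell>2,\quad \log N\ge\frac{18\cdot3^\ell}d,\quad h_N\le2^{-\ell}d,\quad b_NT_\ell^0\ge4V(\psi_\ell),\quad Nh_Nb_N^2\ge2^\ell,\tag{11}$$

and $h_N\le h_{N_{\ell-1}}/10$ if $\ell\ge2$. All large $N$ satisfy these conditions, because $\nu<1/2-a$. They imply $\sum_\ell|E_\ell|\le1/4$.

Define $k(u)=c_*\psi(-\log|u|)$ and $k(0)=0$, with $c_*$ chosen so that $\int k=1$. This kernel is even and bounded, and it vanishes unless $e^{-2}\le|u|\le1$. Bounding the increments of the supremum by the sum of the increments gives

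$$\omega(k,t)\le C\sum_\ell b_{N_\ell}\min\{N_\ell^{-1},T_\ell t\}\le Ct^\alpha\sum_\ell b_{N_\ell}N_\ell^{\alpha-1}T_\ell^\alpha\le Ct^\alpha\sum_\ell\frac1{\log N_\ell}\le Ct^\alpha .$$

*Step 3: the sample.* Write $N=N_\ell$, $T=T_\ell$ and $\bar s=\lfloor T\rfloor/T\ge3/4$. Let the $\Theta_\ell$ be independent and uniform on $[0,1)$, and put

$$\rho=\frac1T\sum_{j=0}^{\lfloor T\rfloor-1}\Big\langle\frac{j+\Theta_\ell}T\Big\rangle-\mathrm{Leb}|_{[0,\bar s]} .$$

This measure has mean zero and total mass zero, and it gives every half-line mass at most $1/T$ in absolute value.

Let $\sigma_\ell$ be $h_N/e$ times the image of $\rho$ under $s\mapsto x_0-h_Ne^{-s}$. The image of Lebesgue measure on $[0,1]$ has density at most $e/h_N$. Hence $\sigma_\ell$ is an $(h_N/T,1)$-perturbation on $W_\ell=[x_0-h_N,\,x_0-h_N/e]$. These intervals are disjoint. With $m_\ell=2^\ell N$, condition (11) gives

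$$324\cdot4^\ell m_\ell(h_N/T)^2\le324\cdot8^\ell/\log^2N\le d^2 .$$

Lemma 2.4 therefore yields a strictly stationary NOD sequence with density $f$.

*Step 4: the error.* Let $\Gamma_\ell$ be the event in (10) for $\Theta_\ell$. These events are independent, so infinitely many of them occur almost surely. On $\Gamma_\ell$, let $n$ be the smallest index satisfying the condition in (10). Every atom of $\rho$, shifted by $z_n$, then lies in $E_\ell$.

Put $\phi=\max(\psi_\ell,b_N)$. Then $\phi\ge\psi$ everywhere, $\phi=\psi$ on $E_\ell$, and $\phi-\psi=b_N$ outside $\bigcup_iE_i$. Also $V(\phi)\le V(\psi_\ell)$. Comparing the Riemann sum of $\phi$ with its integral gives

$$\int\psi(s+z_n)\,\rho(ds)\ge\int_0^{\bar s}(\phi-\psi)(s+z_n)\,ds-\frac{V(\psi_\ell)}T\ge\frac{b_N}2-\frac{b_N}4=\frac{b_N}4 .$$

Consequently, at $x=x_0$,

$$\beta=c_0c_*\frac{h_N}{eh_n}\int\psi(s+z_n)\,\rho(ds)\ge cb_N,$$

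with $c$ independent of $\ell$.

The function $k_{n,x_0}(y)$ vanishes unless $e^{-2}h_N\le|y-x_0|\le2h_N$. It therefore vanishes on $B$ and on every $W_i$ with $i\ne\ell$. By (6) and (11),

$$P\big(\Gamma_\ell\cap\{|\xi_n(x_0)|\le cb_N/2\}\big)\le C2^{-\ell}.$$

Almost surely, only finitely many of these events occur. Since $b_n\le Cb_N$ for $N/2<n\le N$, assertion (ii) follows. ∎

**Remark 4.1.** For independent observations and the same bandwidths, Bernstein's inequality gives $\xi_n(x_0)=O(\sqrt{\log n/(nh_n)})$ a.s. for every kernel satisfying A2. The threshold in Theorem 4.2 is therefore caused by the dependence, and it is already present when $g\equiv1$. We do not decide the boundary case $\alpha=2/(3-2a)$. We also do not claim that our examples are negatively associated or negatively superadditive dependent.
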